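# Short proofs of optimizer error bounds for strongly convex problems with perturbed constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cherukuri and Cortés gave two bounds on how far an optimizer moves when the constraints are sparsified. One is a Hölder bound for smooth, strongly convex costs on compact convex sets. The other is a Lipschitz bound for squared-distance costs under affine constraints of full row rank. We derive both from one elementary inequality, without formulas for the optimizers or matrix perturbation lemmas. The Lipschitz bound is false as printed, because of one misplaced constant. We prove a sharper form of the corrected bound, and recover the printed one whenever the perturbed constraint matrix has norm at least one, which rescaling always achieves. The same inequality gives Lipschitz bounds for general smooth, strongly convex costs and, under an interior-point assumption, for box constraints.**

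## I. Introduction

A dense equality constraint in a network optimization problem can be made local by deleting some of its coefficients, at the price of moving the optimizer. Cherukuri and Cortés [1, Propositions 5.1 and 5.2] bound this displacement by two unrelated arguments. The first compares cost values at four points. The second solves both problems in closed form and compares the formulas through three matrix lemmas. This paper replaces them with a single argument.

*Literature review*

Hölder dependence of a projection on its convex set is classical [2], [3]. So is the device of adding optimality conditions to a strong monotonicity inequality. Our Lemma 4.1 is a version of the computation behind Falk's estimate for variational inequalities [4]. The shortest earlier route we know to the Lipschitz bound combines the closed-form optimizers with Wedin's decomposition of a difference of pseudoinverses [5]. Lipschitz stability with inequality constraints is known under additional regularity hypotheses, see e.g. [6], [7]. Our treatment of box constraints borrows the sign-compatible decomposition used in [8] and the interior-point error bound of [9].

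*Statement of contributions*

We show that one inequality yields both bounds. For the Hölder bound, this is the classical argument, and we do not claim to shorten it further. The simplification lies in getting the Lipschitz bound from the same inequality: we exhibit one point that nearly satisfies the optimality conditions of both problems, so that both optimizers lie near it. We also give a counterexample to the printed Lipschitz constant and correct it. Finally, we obtain explicit versions of two extensions conjectured in [1]: to general smooth, strongly convex costs, and to box constraints when a feasible point lies in the interior of the box.

*Organization*

Section II fixes notation, and Section III states the bounds to be proved. Section IV contains their complete proofs. Section V treats the extensions, and Section VI concludes.

## II. Preliminaries

*A. Notation*

We use the Euclidean norm and its induced matrix norm. For $A\in\mathbb R^{p\times n}$ of full row rank, let $A^+=A^\top(AA^\top)^{-1}$. The matrix $I-A^+A$ is the orthogonal projector onto $\ker A$. From $AA^+=I$ and $(A^+)^\top A^+=(AA^\top)^{-1}$, we have

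$$\|A\|\|A^+\|\ge1,\qquad \|(AA^\top)^{-1}\|=\|A^+\|^2. \tag{1}$$

The Hausdorff distance between two nonempty compact sets is the least $d$ such that every point of either set is within distance $d$ of the other set.

*B. Strong convexity*

Throughout, $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable with $mI\preceq\nabla^2f\preceq MI$, where $0<m\le M$. Integrating the Hessian along a segment shows that $\nabla f$ is $M$-Lipschitz and that

$$m\|z-x\|^2\le(\nabla f(z)-\nabla f(x))^\top(z-x). \tag{2}$$

On a nonempty closed convex set $\mathcal F$, the function $f$ has a unique minimizer $x^*$, and

$$0\le\nabla f(x^*)^\top(y-x^*)\quad\text{for all }y\in\mathcal F. \tag{3}$$

## III. Problem Statement

Let $x_1^*$ and $x_2^*$ minimize $f$ over an original feasible set $\mathcal F_1$ and a perturbed one $\mathcal F_2$. We consider the two settings of [1].

In the first, the sets are nonempty, compact and convex, with Hausdorff distance $d$. With $G_i=\max_{\mathcal F_i}\|\nabla f\|$, [1, Proposition 5.1] asserts

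$$\|x_1^*-x_2^*\|\le\sqrt{\tfrac{3}{2m}}\,\big(Md^2+(G_1+G_2)d\big)^{1/2}+d. \tag{4}$$

Convexity of the sets is stated in the introduction of [1] and used in its proof. It cannot be omitted: for $f(x)=x^2$, the sets $\{-1,1+\epsilon\}$ and $\{-1-\epsilon,1\}$ have $d=\epsilon$ and optimizers at distance $2$.

In the second setting, the cost is $\|x-x_0\|^2$ and $\mathcal F_i=\{x\mid A_ix=b_i\}$, with $A_1,A_2\in\mathbb R^{p\times n}$ of full row rank. Write

$$E=A_1-A_2,\qquad \delta=b_1-b_2,\qquad \beta_i=\|A_i^+\|,$$

$$\gamma=\beta_1^2+\beta_1^2\beta_2^2\|A_2\|(\|A_1\|+\|A_2\|),\qquad \tilde\alpha=\beta_1+\|A_2\|\gamma .$$

In view of (1), [1, Proposition 5.2] asserts

$$\|x_1^*-x_2^*\|\le(\tilde\alpha\|x_0\|+\tilde\alpha\|b_2\|)\|E\|+\beta_1\|\delta\|. \tag{5}$$

*Example 3.1: (Failure of the printed constant):* Take $x_0=0$, $A_1=[t\ \ t]$, $A_2=[t\ \ 0]$ and $b_1=b_2=t>0$. The optimizers are $(\frac12,\frac12)$ and $(1,0)$, at distance $1/\sqrt2$. Here $\tilde\alpha=(1+\sqrt2)/t$, so the right-hand side of (5) equals $(1+\sqrt2)t$. Thus (5) fails for $t\le1/4$. •

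The slip occurs in step (d) of the proof in [1]. That step bounds $\|A_1^+-A_2^+\|$ with the constant $\tilde\alpha$, whereas the appendix of [1] provides $\gamma$. What the argument there establishes is

$$\|x_1^*-x_2^*\|\le(\tilde\alpha\|x_0\|+\gamma\|b_2\|)\|E\|+\beta_1\|\delta\|. \tag{6}$$

This implies (5) when $\|A_2\|\ge1$, since then $\gamma\le\tilde\alpha$. Dividing both constraint systems by $\|A_2\|$ achieves this normalization without changing either problem. Our goal is therefore to prove (4) and (6).

*Remark 3.2: (The exact reformulations):* The other two propositions of [1] follow directly from the fact that the Laplacian $\mathsf L$ of a connected graph has kernel $\operatorname{span}\{\mathbf 1_n\}$ and range $\mathbf 1_n^\perp$. The kernel property forces the agents' copies of the state to agree. The range property makes $\operatorname{diag}(a)x+\mathsf Ly=s$ solvable for $y$ exactly when $a^\top x=\mathbf 1_n^\top s$. These are the arguments of [1], and we leave them unchanged. •

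## IV. Error Bounds via a Single Inequality

The following result compares an optimizer with an arbitrary point, which need not be feasible.

*Lemma 4.1: (Distance to the optimizer):* Let $x^*$ minimize $f$ over a closed convex set $\mathcal F$. For all $z\in\mathbb R^n$ and $y\in\mathcal F$,

$$m\|z-x^*\|^2\le\nabla f(z)^\top(z-x^*)+\nabla f(x^*)^\top(y-z), \tag{7a}$$

and consequently

$$m\|z-x^*\|^2\le\nabla f(z)^\top(y-x^*)+M\|z-x^*\|\|z-y\|. \tag{7b}$$

*Proof:* Adding (3) to (2) with $x=x^*$ gives (7a). Its right-hand side equals $\nabla f(z)^\top(y-x^*)+(\nabla f(z)-\nabla f(x^*))^\top(z-y)$, which gives (7b). ■

*A. Compact convex constraints*

*Proposition 4.2: (Hölder bound between optimizers):* If $\mathcal F_1,\mathcal F_2$ are nonempty, compact and convex, with Hausdorff distance $d$, then

$$m\|x_1^*-x_2^*\|^2\le\big(\|\nabla f(x_1^*)\|+\|\nabla f(x_2^*)\|\big)\,d .$$

In particular, $\|x_1^*-x_2^*\|\le\sqrt{(G_1+G_2)d/m}$, and (4) holds.

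*Proof:* Pick $y_1\in\mathcal F_1$ within distance $d$ of $x_2^*$, and $y_2\in\mathcal F_2$ within distance $d$ of $x_1^*$. Apply (7a) on $\mathcal F_1$ with $z=x_2^*$ and $y=y_1$, and add $0\le\nabla f(x_2^*)^\top(y_2-x_2^*)$ to get

$$m\|x_2^*-x_1^*\|^2\le\nabla f(x_2^*)^\top(y_2-x_1^*)+\nabla f(x_1^*)^\top(y_1-x_2^*).$$

The Cauchy–Schwarz inequality gives the claim. ■

*B. Affine constraints*

*Corollary 4.3: (Residual bound):* Let $x^*$ minimize $f$ subject to $Ax=b$, with $A$ of full row rank. For all $z\in\mathbb R^n$ and $\mu\in\mathbb R^p$,

$$m\|z-x^*\|\le\|\nabla f(z)-A^\top\mu\|+M\|A^+\|\|Az-b\|. \tag{8}$$

*Proof:* Take $y=z-A^+(Az-b)$ in (7b). Then $y-x^*$ is the orthogonal projection of $z-x^*$ onto $\ker A$, so

$$\nabla f(z)^\top(y-x^*)=(\nabla f(z)-A^\top\mu)^\top(y-x^*)\le\|\nabla f(z)-A^\top\mu\|\|z-x^*\|.$$

Divide by $\|z-x^*\|$, the case $z=x^*$ being trivial. ■

We now use the same pair $(z,\mu)$ for both problems.

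*Proposition 4.4: (Lipschitz bound between optimizers):* Let $x_i^*$ minimize $\|x-x_0\|^2$ subject to $A_ix=b_i$, with $A_1,A_2$ of full row rank. Then

$$\|x_1^*-x_2^*\|\le\beta_1\|Ex_0-\delta\|+\beta_1(\beta_1+\beta_2)\|E\|\|b_2-A_2x_0\|. \tag{9}$$

In particular, (6) holds, and so does (5) when $\|A_2\|\ge1$.

*Proof:* Take $f(x)=\frac12\|x-x_0\|^2$, so that $m=M=1$. Set

$$c=b_2-A_2x_0,\qquad \mu=(A_1A_1^\top)^{-1}c,\qquad z=x_0+A_1^\top\mu=x_0+A_1^+c .$$

The residuals of this pair in the two problems are

$$\begin{aligned}\nabla f(z)-A_1^\top\mu&=0, & A_1z-b_1&=Ex_0-\delta,\\ \nabla f(z)-A_2^\top\mu&=E^\top\mu, & A_2z-b_2&=-EA_1^+c .\end{aligned}$$

Since $\|\mu\|\le\beta_1^2\|c\|$ by (1), the bound (8) gives

$$\|z-x_1^*\|\le\beta_1\|Ex_0-\delta\|,\qquad \|z-x_2^*\|\le(\beta_1^2+\beta_1\beta_2)\|E\|\|c\|.$$

Adding these proves (9). To obtain (6), note that $\beta_1(\beta_1+\beta_2)\le\gamma$ because $\beta_i\|A_i\|\ge1$, and use $\|Ex_0-\delta\|\le\|E\|\|x_0\|+\|\delta\|$ and $\|c\|\le\|b_2\|+\|A_2\|\|x_0\|$. ■

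*Remark 4.5: (Comparison with the pseudoinverse route):* One can also reach (9) by computing both optimizers and invoking Wedin's identity [5], which here reads

$$A_1^+-A_2^+=(I-A_2^+A_2)E^\top(A_1A_1^\top)^{-1}-A_2^+EA_1^+ .$$

Its two terms correspond to our two residuals for the perturbed problem. The proof above needs neither the identity nor the optimizers' formulas. Relative to that route, the gain is in the tools required rather than in length: the only estimate used is the one that proves the Hölder bound, and it does not depend on the cost being quadratic. •

## V. Extensions to General Costs and Box Constraints

This section addresses the conjecture that follows Proposition 5.2 in [1]. Here $f$ is any cost as in Section II-B, and $A_1,A_2$ have full row rank.

*Proposition 5.1: (Lipschitz bound for general costs):* If $x_i^*$ minimizes $f$ subject to $A_ix=b_i$, then

$$m\|x_1^*-x_2^*\|\le\beta_1\|\nabla f(x_1^*)\|\|E\|+M\beta_2\|Ex_1^*-\delta\|.$$

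*Proof:* By (3), $\nabla f(x_1^*)$ is orthogonal to $\ker A_1$. It therefore equals $A_1^\top\mu$ with $\mu=(A_1^+)^\top\nabla f(x_1^*)$. Apply (8) to the perturbed problem with this $\mu$ and $z=x_1^*$. ■

For box constraints, we use the resolution theorem for polyhedra [10, Chapters 2 and 4] in the following form. Let $K$ be a closed orthant and let $A\in\mathbb R^{p\times n}$ have full row rank. Every point of $\{v\in K\mid Av=r\}$ is a convex combination of vertices of this set plus a vector in $K\cap\ker A$. Each vertex vanishes outside the indices of some $p$ linearly independent columns of $A$.

*Proposition 5.2: (Lipschitz bound with box constraints):* Let $X$ be a compact box of diameter $D$, and let $x_i^*$ minimize $f$ over the nonempty set $\mathcal F_i=\{x\in X\mid A_ix=b_i\}$. Assume that $X$ contains the closed ball of radius $\rho>0$ about some $\bar x\in\mathcal F_2$. Then

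$$m\|x_1^*-x_2^*\|\le\Big(\frac{\beta_2GD}{\rho}+M\kappa R\Big)\|E\|+M\kappa\|\delta\|,$$

where $G=\max_X\|\nabla f\|$, $R=\max_{x\in X}\|x\|$, and $\kappa$ is the largest value of $\|B^{-1}\|$ over the nonsingular $p\times p$ submatrices $B$ of $A_1$.

*Proof:* Let $h=x_2^*-x_1^*$, so that $A_1h=Ex_2^*-\delta$. Apply the resolution theorem in an orthant $K$ containing $h$. This gives $h=u+v$ with $u,v\in K$, $A_1u=0$, and

$$\|v\|\le\kappa\|A_1h\|\le\kappa(R\|E\|+\|\delta\|).$$

Each $u_j$ lies between $0$ and $h_j$. Hence $\|u\|\le\|h\|$, the point $y=x_1^*+u$ lies in $\mathcal F_1$, and the point $w=x_2^*-u$ lies in $X$. By (7b) on $\mathcal F_1$ with $z=x_2^*$,

$$m\|h\|^2\le\nabla f(x_2^*)^\top u+M\|h\|\|v\|. \tag{10}$$

We next find a point of $\mathcal F_2$ near $w$. Let $s=A_2^+Eu$, so that $A_2w-b_2=Eu=A_2s$. Put $w'=w$ if $s=0$, and otherwise

$$w'=\frac{\rho}{\rho+\|s\|}\,w+\frac{\|s\|}{\rho+\|s\|}\Big(\bar x-\rho\frac{s}{\|s\|}\Big).$$

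This is a convex combination of points of $X$, with $A_2w'=b_2$ and $\|w'-w\|\le D\|s\|/\rho$. By (3) on $\mathcal F_2$,

$$\nabla f(x_2^*)^\top u\le\nabla f(x_2^*)^\top(w'-w)\le\frac{\beta_2GD}{\rho}\|E\|\|h\|.$$

Substitute in (10) and divide by $\|h\|$, the case $h=0$ being trivial. ■

*Remark 5.3: (Role of the interior point):* Suppose that $\mathcal F_1$ contains an interior point of $X$. Projecting it onto $\{x\mid A_2x=b_2\}$ shows that one value of $\rho$ works for all sufficiently small perturbations, while $\beta_2$ stays bounded. Without such a hypothesis, the optimizer can jump. On $X=[1,2]^2$, the point nearest to $(1,2)$ under the constraint $x_1=1$ is $(1,2)$. Under $x_1+\epsilon x_2=1+\epsilon$, it is $(1,1)$ for every $\epsilon>0$. •

## VI. Conclusions

The Hölder bound of [1] and the corrected form of its Lipschitz bound both follow from adding the optimality condition to strong monotonicity. The first uses one optimizer as the test point, and the second uses one test point shared by both problems. Since the argument never solves either problem, it also covers general smooth, strongly convex costs, and box constraints with an interior feasible point.

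## References

[1] A. Cherukuri and J. Cortés, "Distributed algorithms for convex network optimization under non-sparse equality constraints," in *Allerton Conf. on Communication, Control, and Computing*, 2016.

[2] J. W. Daniel, "The continuity of metric projections as functions of the data," *Journal of Approximation Theory*, vol. 12, pp. 234–239, 1974.

[3] H. Attouch and R. J.-B. Wets, "Quantitative stability of variational systems II: A framework for nonlinear conditioning," *SIAM Journal on Optimization*, vol. 3, pp. 359–381, 1993.

[4] R. S. Falk, "Error estimates for the approximation of a class of variational inequalities," *Mathematics of Computation*, vol. 28, pp. 963–971, 1974.

[5] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, vol. 13, pp. 217–232, 1973.

[6] J. W. Daniel, "Stability of the solution of definite quadratic programs," *Mathematical Programming*, vol. 5, pp. 41–53, 1973.

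[7] E. M. Bednarczuk and K. E. Rutkowski, "On Lipschitz continuity of projections onto polyhedral moving sets," arXiv:1909.13715, 2019.

[8] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming*, vol. 34, pp. 251–264, 1986.

[9] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM Journal on Control*, vol. 13, pp. 271–273, 1975.

[10] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization*. Athena Scientific, 1997.
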